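# A SHARP THRESHOLD FOR UNIQUENESS OF THE LOCAL MAXIMIZER OF THE SCAD-PENALIZED LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the oracle maximum likelihood estimator (MLE) is the only local maximizer of the smoothly clipped absolute deviation (SCAD) penalized log-likelihood. We treat linear, logistic and Poisson regression with correlated Gaussian covariates, and place no constraint on the parameter. The boundary is the existence of the non-penalized MLE, and it can lie well inside the range where the log-likelihood is strictly concave. Below the boundary, the oracle MLE is the only stationary point, and the concave-convex procedure reaches it from every initial value in logarithmically many steps. Above the boundary there are exponentially many strict local maximizers. The same points serve for a wide range of penalties and tuning parameters, and their supports can essentially be prescribed in advance. The oracle MLE is the global maximizer on both sides.

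*Key words and phrases:* Concave-convex procedure, existence of the MLE, high dimension, local maximizer, oracle property, phase transition, SCAD.

## 1. Introduction

Nonconvex penalties are used in variable selection because they can remove irrelevant variables without shrinking the relevant ones. The leading example is the SCAD penalty of Fan and Li (2001). Its classical theory shows that some local maximizer of the penalized log-likelihood behaves like the oracle MLE, the fit that uses only the relevant variables. An algorithm, however, may return a different local maximizer.

Kwon and Kim (2012) proved for general likelihoods that the oracle MLE is a local maximizer, even when the number of parameters $p$ exceeds the sample size $n$. For $p\le n$, they proved that it is the global maximizer over a region on which the Hessian is uniformly negative definite. They left open how to determine the global maximizer. They also conjectured that the uniqueness theory for least squares (Kim and Kwon (2012)) has a counterpart for strictly concave log-likelihoods.

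Other work has dealt with multiple solutions by restricting the competitors or the algorithm. Fan and Lv (2011) and Zhang and Zhang (2012) compared the oracle estimator with other sparse solutions, and the latter proved global optimality for least squares. Wang, Kim, and Li (2013) and Fan, Xue, and Zou (2014) reached the oracle estimator from LASSO-type initial values. Loh and Wainwright (2015, 2017) controlled all stationary points inside an $\ell_1$ ball, and obtained uniqueness when the curvature of the loss exceeds the concavity of the penalty. These results give sufficient conditions. They do not say when the unrestricted problem has one solution.

We answer this question for the three regression models in the simulations of Kwon and Kim (2012). Let $\kappa_n$ be the value of $p/n$ at which the non-penalized MLE ceases to exist or to be unique. First, when $p/n$ is below $\kappa_n$, the oracle MLE is the only stationary point in $\mathbb R^p$, and the concave-convex procedure finds it from any initial value. Second, when $p/n$ is above $\kappa_n$, there are exponentially many strict local maximizers. In logistic regression $\kappa_n\le1/2$, so uniqueness fails long before strict concavity does. Third, the oracle MLE is the global maximizer in both regimes.

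The second result is the main contribution. It does not follow from separation of the data, which only produces rays along which the objective keeps increasing. We need submodels whose MLE exists and has no small coefficient. We show that the MLE has a heavy tail near the existence boundary. We then show that any rotation invariant event that is not too rare is realized by some subset of the irrelevant covariates.

Section 2 reviews the models and the existence boundary. Section 3 treats dimensions below the boundary, and Section 4 treats those above it. Section 5 contains concluding remarks, and all proofs are in the Appendix.

## 2. Review of SCAD-penalized Likelihood and Existence of MLE

Let $(x_i,y_i)$, $i\le n$, be independent observations from a canonical generalized linear model with parameter $\theta^*\in\mathbb R^p$ and design matrix $X$. Up to a constant, the log-likelihood is
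$$L(\theta)=\sum_{i=1}^n\{y_ix_i^T\theta-b(x_i^T\theta)\},$$
where $b(t)$ is $t^2/2$, $\log(1+e^t)$ or $e^t$ for linear, logistic or Poisson regression. The penalized log-likelihood is
$$Q(\theta)=L(\theta)-n\sum_{j=1}^pJ_\lambda(\theta_j).$$
The SCAD penalty $J_\lambda$ is even, vanishes at zero, and has derivative $\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ at $t>0$, where $a>2$. Let $S$ be the support of $\theta^*$ and $q=|S|$. The oracle MLE $\hat\theta^o$ maximizes $L$ over vectors supported on $S$.

Let $D(t)$ be the derivative of $\lambda|t|-J_\lambda(t)$. One step of the concave-convex procedure (Kim, Choi, and Oh (2008)) sends $\theta$ to
$$\theta^+=\arg\max_\vartheta\Big[L(\vartheta)-n\sum_{j=1}^p\{\lambda|\vartheta_j|-D(\theta_j)\vartheta_j\}\Big].\tag{2.1}$$
A point is stationary if it satisfies the Karush-Kuhn-Tucker conditions for $Q$. Equivalently, it solves its own problem (2.1). Every local maximizer is stationary.

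Let $\mathcal C_y$ be the set of directions along which the log-likelihood of a response $y$, as a function of its linear predictor, never decreases. It is $[0,\infty)$ for a logistic response $y=1$, it is $(-\infty,0]$ for a logistic or Poisson response $y=0$, and it is $\{0\}$ otherwise. Let $U$ and $Z$ be independent standard normal variables, and let $Y$ be a response with linear predictor $\gamma U$. Define
$$\kappa(\gamma)=\min_{t\in\mathbb R}E\,\mathrm{dist}^2(Z-tU,\mathcal C_Y).\tag{2.2}$$
For linear regression $\kappa\equiv1$. For logistic regression $\kappa(\gamma)\le\kappa(0)=1/2$. For Poisson regression $\kappa(\gamma)<1$ and $\kappa(0)=1-1/(2e)$.

For Gaussian covariates, (2.2) is the known critical value of $p/n$ for existence of the MLE. See Cover (1965) and Candès and Sur (2020) for logistic regression, and Koriyama and Bellec (2025) for other models.

## 3. Uniqueness Below the Existence Boundary

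We impose the following conditions, where $M$ is a constant and $\rho_n=\{\log\max(p,n)/n\}^{1/2}$. All other quantities except $a$ may depend on $n$.

Condition **A1.** The $x_i$ are $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

Condition **A2.** $1\le q=o(n)$ and $\gamma_n^2=\theta^{*T}\Sigma\theta^*\le M$.

Condition **A3.** $\lambda/\rho_n\to\infty$ and $\min_{j\in S}|\theta_j^*|/\lambda\to\infty$.

**Remark 1.** The signals need exceed the noise level $\rho_n$ only by a factor that diverges arbitrarily slowly. Any sparsity $q=o(\rho_n^{-2})$ is allowed, whereas Kwon and Kim (2012) require $q=o(n^{1/5})$. There is no incoherence condition on $\Sigma$.

Write $\kappa_n=\kappa(\gamma_n)$, and fix $\varepsilon>0$.

**Theorem 1.** *If* **A1**–**A3** *hold and $p\le(\kappa_n-\varepsilon)n$, then the following statements hold with probability tending to one.*

(i) *From every initial value in $\mathbb R^p$, the iteration (2.1) arrives exactly at $\hat\theta^o$ within $\log_2n$ steps and stays there.*

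(ii) *The oracle MLE is the only stationary point of $Q$ in $\mathbb R^p$, and it is the global maximizer.*

The theorem does not require $Q$ to be concave. In logistic regression with unit variances and the usual choice $a=3.7$, the curvature of $L/n$ along a coordinate is at most about $1/4$. This is less than the concavity $1/(a-1)$ of the penalty, so the curvature condition of Loh and Wainwright (2017) fails.

**Remark 2.** The proof uses a contraction inequality, (A.6), in the spirit of Zhang (2013). It needs only uniform curvature on a convex open set containing $\hat\theta^o$, together with the last two conclusions of Lemma A.2. These are also the ingredients of Theorem 2 of Kwon and Kim (2012). Hence, for their general likelihoods, the oracle MLE is the only stationary point inside their region $\Omega_n$. The next section shows that strict concavity does not allow this region to be removed.

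## 4. Multiplicity Above the Existence Boundary

Fix an integer $k\ge1$ and a constant $C_0$. We call a vector $\theta$ with support $T$ a *trap* if $X_T$ has full column rank and
$$\partial_jL(\theta)=0\ \text{ and }\ |\theta_j|>n^k\quad(j\in T),\qquad|\partial_jL(\theta)|\le C_0n\rho_n\quad(j\notin T).\tag{4.1}$$

A trap is a strict local maximizer of $Q$ whenever $\lambda>C_0\rho_n$ and $a\lambda\le n^k$. To see this, take a small $\Delta\ne0$. Concavity of $L$ gives
$$Q(\theta+\Delta)-Q(\theta)\le-n(\lambda-C_0\rho_n)\sum_{j\notin T}|\Delta_j|,$$
and the inequality is strict if $\Delta$ is supported on $T$.

Let $m_n=\lfloor\kappa_nn\rfloor$.

**Theorem 2.** *Suppose that* **A1** *and* **A2** *hold and $p\ge(\kappa_n+\varepsilon)n$. There is a constant $C_0$, depending only on $M$, such that the following statements hold for every fixed $k$.*

(i) *Let $T_n\supset S$ be any nonrandom set of $m_n$ indices. With probability tending to one, there is a trap whose support differs from $T_n$ in at most $6n^{2/3}$ indices.*

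(ii) *With probability tending to one, the number of traps is at least*
$$\binom p{m_n}^{1-o(1)}.$$

There is no upper bound on $p$, and the count is at least exponential in $n$. For logistic and Poisson regression, the theorem covers a range of dimensions $p<n$ in which the Hessian of $L$ is negative definite everywhere.

**Remark 3.** Definition (4.1) does not mention the penalty. The same points are strict local maximizers for every penalty that has slope greater than $C_0\rho_n$ at zero and is constant beyond $n^k$. This includes the minimax concave penalty of Zhang (2010). It also includes SCAD with $a$ as large as any fixed power of $n$, so increasing $a$ in this range does not restore uniqueness.

**Remark 4.** Traps have very large coefficients, but they attract initial values with bounded entries. Suppose that $C_0\rho_n<\lambda\le1/a$. Then a trap and its sign vector, which has entries in $\{-1,0,1\}$, define the same problem (2.1). The procedure therefore moves from the sign vector to the trap in one step.

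The global maximizer is not affected by the transition.

**Theorem 3.** *If* **A1**–**A3** *hold, then with probability tending to one $\hat\theta^o$ is the unique global maximizer of $Q$ on $\mathbb R^p$. No condition on $p/n$ is needed.*

Combining the theorems with the existence boundary of Section 2 gives the following characterization.

**Corollary 1.** *Suppose that* **A1**–**A3** *hold and $|p/n-\kappa_n|\ge\varepsilon$. With probability tending to one, the oracle MLE is the global maximizer of $Q$, and it is the only local maximizer if and only if the non-penalized MLE exists and is unique.*

## 5. Concluding Remarks

Norm constraints, bounds on the model size and carefully chosen initial values are common in the theory of nonconvex penalties. In the models studied here, none of them is needed below the existence boundary. Above it, some such device is needed, because strict local optimality no longer identifies the oracle MLE. Theorem 2 does not say that a well initialized algorithm fails.

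Our proofs use Gaussian covariates in an essential way, and other designs remain open. So does the behavior when $p/n-\kappa_n\to0$. Finally, the traps constructed here select about $\kappa_nn$ variables. Sparser ones may exist, and it would be useful to know whether the smallest has about the size of the smallest submodel without an MLE.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and "w.h.p." means with probability tending to one. The norm $\|\cdot\|$ is the Euclidean or operator norm. We use without comment that, w.h.p., $\|y\|^2\le Cn$ and $\|X_T\|\le C\sqrt n$ for a given set $T$ of at most $n$ columns.

We cite three facts. Let $g\in\mathbb R^N$ and $G\in\mathbb R^{N\times m}$ be standard Gaussian, with $m\le N$. Let $\mathcal K\subset\mathbb R^N$ be a closed convex cone with $\bar m=E\,\mathrm{dist}^2(g,\mathcal K)\ge1$, and let $s>0$.

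- **(F1)** With probability at least $1-e^{-s^2/2}$, $\min_{\|\beta\|=1}\mathrm{dist}(G\beta,\mathcal K)\ge\sqrt{\bar m-1}-\sqrt m-s$.
- **(F2)** For a subset $\mathcal A$ of the unit sphere, with probability at least $1-e^{-s^2/2}$, $\inf_{\alpha\in\mathcal A}\|G^T\alpha\|\ge\sqrt{m-1}-E\sup_{\alpha\in\mathcal A}\alpha^Tg-s$.
- **(F3)** The column span of $G$ meets $\mathcal K\setminus\{0\}$ with probability at most $4e^{-s^2/8}$ if $m\le\bar m-s\sqrt N$, and at least $1-4e^{-s^2/8}$ if $m\ge\bar m+s\sqrt N$.

The first two are the inequalities of Gordon (1988) combined with Gaussian concentration. The third is Theorem I of Amelunxen et al. (2014).

Put $u=X\theta^*/\gamma_n$ and $\mathcal C=\prod_i\mathcal C_{y_i}$. For $T\supset S$, whitening and a rotation give
$$X_T\theta=tu+G\beta,\qquad t^2+\|\beta\|^2=\theta^T\Sigma_{TT}\theta,\tag{A.1}$$
where $G$ is an $n\times(|T|-1)$ standard Gaussian matrix independent of $(u,y)$.

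By the law of large numbers, $\mathrm{dist}(\pm u,\mathcal C)\ge c\sqrt n$ w.h.p. A minimizer of $t\mapsto\mathrm{dist}^2(g-tu,\mathcal C)$ therefore satisfies $|t|\le C\|g\|/\sqrt n$. On bounded intervals, this function is a sum of independent terms with square integrable Lipschitz constants. Its minimum is thus $n\kappa_n+O_p(\sqrt n)$. Gaussian concentration in $g$ then gives
$$E_g\,\mathrm{dist}^2(g,\mathcal C+\mathbb Ru)=n\kappa_n+O_p(\sqrt n).\tag{A.2}$$
A direct check in each of the three models shows that
$$yt-b(t)+b(0)\le1+y^2-\mathrm{dist}(t,\mathcal C_y).\tag{A.3}$$

**Lemma A.1.** *Suppose that* **A1** *and* **A2** *hold and $p\le(\kappa_n-\varepsilon)n$. There are constants $R\ge\|\theta^*\|$ and $\mu>0$ such that, w.h.p.:*

(i) *$L(\theta)\ge L(0)$ implies $\|\theta\|\le R$, and the same holds with any one observation omitted;*

(ii) *$-\nabla^2L(\theta)\succeq n\mu\mathbf I$ whenever $\|\theta\|\le R$.*

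**Proof of Lemma A.1.** We first show that, for a small constant $\varepsilon_1$, w.h.p.
$$\mathrm{dist}\{(X\theta)_I,\mathcal C_I\}\ge c\sqrt n\|\theta\|\tag{A.4}$$
for all $\theta$ and all sets $I$ of at least $(1-\varepsilon_1)n$ rows.

W.h.p. $\max_I\|u_{I^c}\|^2\le\varepsilon_2n$, where $\varepsilon_2\to0$ as $\varepsilon_1\to0$. Hence $\mathrm{dist}(\pm u_I,\mathcal C_I)\ge c\sqrt n$ for all $I$, and
$$\mathrm{dist}(g,\mathcal C+\mathbb Ru)\le\mathrm{dist}(g_I,\mathcal C_I+\mathbb Ru_I)+\|g_{I^c}\|+C\sqrt{\varepsilon_2}\|g\|.$$
By (A.2), $E_g\mathrm{dist}^2(g_I,\mathcal C_I+\mathbb Ru_I)\ge(\kappa_n-\varepsilon/2)n$ for all $I$ when $\varepsilon_1$ is small. Apply (F1) with $s=c\sqrt n$, where $c$ does not depend on $\varepsilon_1$. For small $\varepsilon_1$, a union bound over $I$ shows that the left side of (A.4) is at least $c\sqrt n\|\beta\|$ in the notation of (A.1). It is also at least $c\sqrt n|t|-C\sqrt n\|\beta\|$. Together these bounds prove (A.4).

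Given $\theta$, let $I$ consist of the rows with $|x_i^T\theta|\le C_1\|\theta\|$, excluding the omitted row if there is one. For a large constant $C_1$, we have $|I|\ge(1-\varepsilon_1)n$. Each distance $\mathrm{dist}(x_i^T\theta,\mathcal C_{y_i})$ with $i\in I$ is at most $C_1\|\theta\|$. By (A.4), their sum is therefore at least $cn\|\theta\|$, and (A.3) proves (i).

If $\|\theta\|\le R$, then $b''(x_i^T\theta)\ge c$ on $I$. Also, (A.4) gives $\|(Xv)_I\|\ge c\sqrt n\|v\|$ for all $v$. This proves (ii). ∎

**Lemma A.2.** *Under* **A1**–**A3**, *the oracle MLE exists and satisfies $\|\hat\theta^o\|\le C$ w.h.p. Moreover,*
$$\frac{\lambda}{\min_{j\in S}|\hat\theta^o_j|}=o_p(1),\qquad\max_{j\notin S}|\partial_jL(\hat\theta^o)|=o_p(n\lambda).$$

**Proof of Lemma A.2.** Lemma A.1, applied to the submodel $S$, gives existence and boundedness. Since $E\|\nabla_SL(\theta^*)\|^2=O(nq)$, it also gives $\|\hat\theta^o-\theta^*\|=O_p(\sqrt{q/n})$.

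Write $\hat\theta^o=(1+\xi)\theta^*+w$ with $w^T\Sigma\theta^*=0$. Since $\|\theta^*\|\ge\sqrt q\min_S|\theta^*_j|$, we have $\xi=o_p(1)$. The whitened model is invariant under rotations that fix $\Sigma_{SS}^{1/2}\theta^*_S$. Hence $\Sigma_{SS}^{1/2}w_S$ is spherically symmetric in the orthogonal complement of that vector, as in Zhao, Sur, and Candès (2022). It follows that
$$\|w\|_\infty=O_p\big(\|w\|\sqrt{\log(2q)/q}\big)=O_p(\rho_n),$$
which proves the first limit.

Let $r_i=y_i-b'(x_i^T\hat\theta^o)$, and let $\hat\theta^{(i)}$ be the oracle MLE without observation $i$. Monotonicity of the gradient gives $r_ix_i^T(\hat\theta^o-\hat\theta^{(i)})\ge0$, so $|r_i|\le|y_i-b'(x_i^T\hat\theta^{(i)})|$. The vector $\hat\theta^{(i)}$ is independent of $(x_i,y_i)$, and w.h.p. all these vectors have norm at most $R$. Thus $\|r\|^2=O_p(n)$.

Given $(X_S,y)$, the conditional mean of column $j\notin S$ lies in the span of $X_S$, which is orthogonal to $r$. Hence $\partial_jL(\hat\theta^o)$ is conditionally centered normal with variance at most $M\|r\|^2$. The maximum over $j$ is $O_p(n\rho_n)$. ∎

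**Proof of Theorem 1.** Fix $\theta$ and put $P_j(t)=\lambda|t|-D(\theta_j)t$. This function is nonnegative, vanishes at zero, and is $2\lambda$-Lipschitz. By Lemma A.1, $\theta^+$ exists and is unique. Since $L(\theta^+)\ge L(0)$, we have $\|\theta^+\|\le R$.

Let $\Delta=\theta^+-\hat\theta^o$ and $e_n=\max_{j\notin S}|\partial_jL(\hat\theta^o)|/n$. W.h.p. $e_n\le\lambda$ and $\min_S|\hat\theta^o_j|\ge2a\lambda$. Comparing $\theta^+$ with $\hat\theta^o$ in (2.1) gives
$$\frac\mu2\|\Delta\|^2\le\sum_{j\notin S}\{e_n|\Delta_j|-P_j(\theta_j^+)\}+\sum_{j\in S}\{P_j(\hat\theta_j^o)-P_j(\theta_j^+)\}.\tag{A.5}$$

For $j\notin S$, the summand is nonpositive if $|\theta_j|\le\lambda$. Otherwise it is at most $(e_n/\lambda)|\theta_j||\Delta_j|$.

For $j\in S$, the summand is nonpositive if $|\theta_j-\hat\theta_j^o|\le|\hat\theta^o_j|/2$, because then $P_j(\hat\theta_j^o)=0$. Otherwise it is at most $4\lambda|\theta_j-\hat\theta^o_j||\Delta_j|/|\hat\theta^o_j|$.

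By the Cauchy-Schwarz inequality and Lemma A.2, w.h.p. and for all $\theta$,
$$\|\theta^+-\hat\theta^o\|\le\frac2\mu\max\Big(\frac{e_n}\lambda,\frac{4\lambda}{\min_S|\hat\theta_j^o|}\Big)\|\theta-\hat\theta^o\|\le\frac12\|\theta-\hat\theta^o\|.\tag{A.6}$$

After one step, the distance to $\hat\theta^o$ is at most $2R$. Once the distance is at most $\lambda$, all summands in (A.5) are nonpositive, so the next iterate equals $\hat\theta^o$. Since $\lambda\ge n^{-1/2}$, this proves (i). A stationary point is a fixed point of (2.1), so it equals $\hat\theta^o$. A global maximizer exists by Lemma A.1(i), and (ii) follows. ∎

We now prepare for Theorem 2. Fix $B$ with $S\subset B\subset T_n$ and $|B|=\lfloor\kappa_nn-2n^{2/3}\rfloor$. Let $\mathcal F$ be the σ-field generated by $(y,X_B)$. Take standard Gaussian vectors $g_1,g_2,\ldots\in\mathbb R^n$, independent of each other and of $\mathcal F$, and put
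$$V_d=\mathrm{span}(X_B,g_1,\ldots,g_d).$$

Write $\ell(\eta)$ for the log-likelihood as a function of the linear predictor $\eta\in\mathbb R^n$. It attains its maximum on a subspace $V$ if and only if $V\cap\mathcal C=\{0\}$. In that case we call $V$ *admissible*. The maximizer $\eta$ is then unique, and its residual $r=\nabla\ell(\eta)$ is orthogonal to $V$.

In the logistic and Poisson models, we reverse the sign of coordinate $i$ of $\mathbb R^n$ whenever $y_i=0$. Let $H=\{i:\mathcal C_{y_i}\ne\{0\}\}$, with indicator vector $1_H$. Then $\mathcal C$ consists of the nonnegative vectors supported on $H$, and every residual is strictly positive on $H$.

**Lemma A.3.** *In the logistic and Poisson models, the following hold on an $\mathcal F$-measurable event whose probability tends to one.*

(i) *Every $\alpha\perp V_0$ satisfies $\|\alpha\|\le Cn^{-1/2}\sum_{i\in H}|\alpha_i|$.*

(ii) *The residual of every admissible $V\supset V_0$ satisfies $c\le\|r\|\le C\sqrt n$.*

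(iii) *On the convex set $\{\ell\ge\ell(0)\}$, the entries of the diagonal matrix $-\nabla^2\ell$ are at most $Cn$.*

**Proof of Lemma A.3.** In (2.2), responses with $\mathcal C_Y=\{0\}$ contribute at least their probability. The other responses contribute at least a positive constant, since the minimizing $t$ is bounded. Hence $|B|\ge|H^c|+cn$ w.h.p.

Let $\mathcal A$ be the set of unit vectors with $\sum_H|\alpha_i|\le c_1\sqrt n$. Splitting each Gaussian coordinate at a level $z$ gives
$$E\sup_{\alpha\in\mathcal A}\alpha^Tg\le\sqrt{|H^c|}+\sqrt n\,[c_1z+\{E(|Z|-z)_+^2\}^{1/2}].$$
Take $z$ large and then $c_1$ small. By (A.1) and (F2), w.h.p. no vector in $\mathcal A$ is orthogonal to $V_0$. This proves (i).

For logistic regression, (iii) and the bound $\|r\|_1\le n$ are immediate. For Poisson regression with fitted means $\mu_i$, use $y\log\mu\le\mu/2+y^2$. It shows that $\ell\ge\ell(0)$ implies $\sum\mu_i\le2n+2\|y\|^2\le Cn$. This gives (iii) and $\|r\|_1\le Cn$. The upper bound in (ii) now follows from (i).

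For the lower bound, suppose that $\|r\|\le1/2$. Then $|\eta_i|\le y_i$ for $i\notin H$. The vector $\alpha=r/1_H^Tr$ satisfies $\alpha^T\eta=0$. By (i), $\min_H\eta_i\le\|\alpha\|\|y\|\le C$, so $r_i\ge c$ for some $i\in H$. ∎

The next lemma is the heavy tail estimate. Step 1 perturbs the constraints of a polytope, as in Kelner and Spielman (2006). Step 3 uses a rotation argument of the kind in Kindler and O'Donnell (2012).

**Lemma A.4.** *W.h.p. there is an $\mathcal F$-measurable $d\in[n^{2/3},3n^{2/3}]$ with the following property. Given $\mathcal F$, with probability at least $\exp(-\log^3n)$, the space $V_d$ is admissible and the coefficient of $g_d$ in its maximizer exceeds $n^{k+2}$ in absolute value.*

**Proof of Lemma A.4.** We show that w.h.p. there is a $d$ in this range for which the event has probability at least $\exp(-2\log^2n)$, given $\mathcal F$ and $g_1,\ldots,g_{d-1}$. This suffices. Indeed, w.h.p. such a $d$ then exists with probability at least $1/2$ given $\mathcal F$, and there are fewer than $n$ candidates for $d$.

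For linear regression, take $d=n-|B|$ and let $\alpha$ be a unit normal to $V_{d-1}$. The coefficient is $\alpha^Ty/\alpha^Tg_d$. The numerator is standard normal, so w.h.p. its absolute value is at least $1/n$. The required conditional probability is then at least $cn^{-k-3}$.

From now on the model is logistic or Poisson, so $\kappa_n\le1-c$. For a subspace $V$, define
$$K(V)=\{\alpha\perp V:\ \alpha_i\ge0\text{ for }i\in H,\ 1_H^T\alpha=1\}.$$
Suppose that $V=V_{d-1}$ is admissible. Then $K=K(V)$ contains the normalized residual, which is positive on $H$. Thus $K$ has dimension $n-\dim V-1\ge1$. By Lemma A.3, it is a polytope contained in a ball of radius $C/\sqrt n$ about zero.

Let $t(g)=\min_{\alpha\in K}\alpha^Tg$. For Gaussian $g$, the minimizer is almost surely a unique vertex $\alpha(g)$. If $t(g)<0$ and $t(-g)<0$, some relative interior point of $K$ is orthogonal to $g$. Such a point is positive on $H$, and therefore
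$$t(g)<0\text{ and }t(-g)<0\quad\Longrightarrow\quad V+\mathbb Rg\text{ is admissible}.\tag{A.7}$$

*Step 1: a typical vertex is isolated.* Let $\mathbf Z$ be the matrix with columns $X_B,g_1,\ldots,g_{d-1}$, and let $g$ be an independent standard Gaussian vector. Fix $i$. Consider the event that $i\in H$ and that $\alpha^Tg$ has a unique minimizer over $K(\mathrm{span}\,\mathbf Z)$, with $0<\alpha_i\le n^{-8}$.

Put $\mathbf N=1_He_i^T$ if $i\in H$, and $\mathbf N=0$ otherwise. Let $\mathbf Z_s=(\mathbf I+s\mathbf N)\mathbf Z$ for $0\le s\le n^{-5}$. The map $\alpha'\mapsto(\alpha'+se_i)/(1+s)$ takes $K(\mathrm{span}\,\mathbf Z_s)$ onto
$$K(\mathrm{span}\,\mathbf Z)\cap\{\alpha_i\ge s/(1+s)\}.$$
If the event occurs for $\mathbf Z_s$, the extra constraint is inactive at the minimizer. The unique minimizer $\alpha$ for $\mathbf Z$ then satisfies $0<\alpha_i-s(1-\alpha_i)\le n^{-8}$. This confines $s$ to an interval of length at most $2n^{-8}$. For uniformly distributed $s$, the event for $\mathbf Z_s$ thus has probability at most $2n^{-3}$.

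Since $\mathbf N^2=\mathbf N$, we have $\mathbf I+s\mathbf N=\exp\{\log(1+s)\mathbf N\}$. Let $f$ be the joint density of $(y,\mathbf Z)$. Differentiating along this group bounds the total variation distance between $(y,\mathbf Z)$ and $(y,\mathbf Z_s)$ by
$$s\{n+E|\langle\mathbf N\mathbf Z,\nabla_{\mathbf Z}\log f\rangle|\}\le Csn^{5/2}.$$
Here we used $\|\mathbf N\|\le\sqrt n$, and that $\mathbf Z$ and $\nabla_{\mathbf Z}\log f$ have expected squared Frobenius norms at most $Cn^2$.

The event for $\mathbf Z$ therefore has probability $O(n^{-5/2})$. Sum over $i$ and $d$, and apply Markov's inequality. W.h.p., for every admissible $V_{d-1}$,
$$\mathrm{pr}_g\{\text{all positive }\alpha_i(g),\ i\in H,\text{ exceed }n^{-8}\}\ge1/2.\tag{A.8}$$
Any other vertex vanishes at some coordinate in $H$ where $\alpha(g)$ is positive. On the event in (A.8), $\alpha(g)$ is thus at distance at least $n^{-8}$ from every other vertex.

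*Step 2: choice of $d$.* Apply (F3) in $u^\perp$, using (A.1) and (A.2). W.h.p. the first $d$ for which $V_d$ is inadmissible lies in $[n^{2/3},3n^{2/3}]$. By (A.7), the chance that this happens at a step with $\mathrm{pr}_g\{t(g)\ge0\}<n^{-2}$ is at most $2/n$. Hence w.h.p. some $V=V_{d-1}$, with $d$ in the range, is admissible and satisfies both (A.8) and $\mathrm{pr}_g\{t(g)\ge0\}\ge n^{-2}$. Fix such a $V$.

The function $t$ is $C/\sqrt n$-Lipschitz and has nonpositive mean. Gaussian concentration therefore gives $|Et(g)|\le C\sqrt{\log n/n}$.

Let $e=1_H/\sqrt{|H|}$, and write $g=h+\zeta e$ with $h\perp e$. Then $\alpha(g)=\alpha(h)$ and $t(g)=t(h)+\zeta/\sqrt{|H|}$. Concentration also gives
$$\mathrm{pr}\{\sqrt{|H|}\,|t(h)|>\log n\}\le\exp(-c\log^2n).\tag{A.9}$$

*Step 3: two close objectives with distant minimizers.* Put $N=n^{k+22}$ and $\delta=N^{-4}$. Let $h,h'$ be standard Gaussian vectors in $e^\perp$ with correlation $\cos(\pi/N)$.

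With $\tilde h$ an independent copy of $h$, consider
$$h_j=\cos(j\pi/N)h+\sin(j\pi/N)\tilde h,\qquad0\le j\le N.$$
Consecutive pairs have the law of $(h,h')$. Since $h_N=-h_0$ and $K$ is not a point, the vertex $\alpha(h_j)$ almost surely changes at some step. On the event in (A.8), the first change has length at least $n^{-8}$. A union bound gives
$$\mathrm{pr}\{\|\alpha(h)-\alpha(h')\|\ge n^{-8}\}\ge\frac1{2N}.\tag{A.10}$$

Next consider the cap $K_\delta(g)=\{\alpha\in K:\alpha^Tg\le t(g)+\delta\}$, which equals $K_\delta(h)$. Any two of its points satisfy
$$\sqrt\delta\,(\alpha_i-\alpha_i')\le2\delta+2t(g)-t(g+\sqrt\delta e_i)-t(g-\sqrt\delta e_i).$$
Since $t$ is 1-Lipschitz, Gaussian integration by parts shows that the second derivative of $s\mapsto Et(g+se_i)$ is bounded by one in absolute value. The right side thus has mean at most $3\delta$, and $E\,\mathrm{diam}\,K_\delta(g)\le3n\sqrt\delta$. In particular, the diameter exceeds $n^{-8}/4$ with probability $o(1/N)$.

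Combining this with (A.9) and (A.10), the following hold together with probability at least $1/(4N)$:

- $\|\alpha(h)-\alpha(h')\|\ge n^{-8}$ and $\|h-h'\|\le n/N$;
- both caps have diameter at most $n^{-8}/4$;
- both $|t(h)|$ and $|t(h')|$ are at most $(\log n)/\sqrt{|H|}$.

Let $g=h+\zeta e$ and $g'=h'+\zeta'e$, with independent standard normal $\zeta,\zeta'$. Require in addition that $t(g),t(g')\in[-\delta,0)$. This confines each of $\zeta,\zeta'$ to an interval of length at least $\delta$ within distance $1+\log n$ of zero. For large $n$, the whole event has probability at least
$$\frac{\delta^2}{8\pi N}\exp\{-(1+\log n)^2\}\ge2\exp(-2\log^2n).\tag{A.11}$$
On this event $|\zeta-\zeta'|\le\sqrt n\delta+C\|h-h'\|$, so $\|g-g'\|\le Cn/N$.

*Step 4: one of the two coefficients is large.* Work on the event of Step 3. Neither cap is all of $K$, so $t(-g)<0$ and $t(-g')<0$. By (A.7), both $V+\mathbb Rg$ and $V+\mathbb Rg'$ are admissible. Write their maximizers as $\eta=v+sg$ and $\eta'=v'+s'g'$, with $v,v'\in V$, and let $r,r'$ be the residuals.

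The vectors $\hat\alpha=r/1_H^Tr$ and $\hat\alpha'=r'/1_H^Tr'$ lie in the respective caps, because $\hat\alpha^Tg=\hat\alpha'^Tg'=0$. Hence $\|\hat\alpha-\hat\alpha'\|\ge n^{-8}/2$. We also have
$$(1_H^Tr)(\hat\alpha-\hat\alpha')=r-r'-\hat\alpha'\,1_H^T(r-r').$$
Parts (i) and (ii) of Lemma A.3 now give $\|r-r'\|\ge cn^{-8}$.

On the other hand, part (iii) and the orthogonality of the residuals give
$$\begin{aligned}\|r-r'\|^2&\le Cn\,(r-r')^T(\eta'-\eta)\\&=Cn\{s'r^T(g'-g)+s\,r'^T(g-g')\}\\&\le Cn^{5/2}(|s|+|s'|)/N.\end{aligned}$$
Thus $\max(|s|,|s'|)>n^{k+2}$ for large $n$. Each of $g$ and $g'$ has the law of $g_d$, so (A.11) completes the proof. ∎

The next lemma shows that a rare rotation invariant event is nearly independent across weakly overlapping sets of covariates. The idea of comparing subspace sampling with a hypercontractive noise operator comes from Klartag and Regev (2011).

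**Lemma A.5.** *Let $G,G'$ be standard Gaussian $n\times d$ matrices, with $d\ge n^{2/3}$. Suppose that the pairs of corresponding rows are independent and jointly Gaussian, with cross-covariance $\Gamma$ satisfying $\|\Gamma\|_F^2\le Cn^{-1/4}d$. Let $f$ be an indicator function with $f(GO)=f(G)$ for every orthogonal $O$, and suppose that $P=Ef(G)\ge\exp(-\log^3n)$. Then, uniformly over all such choices,*
$$Ef(G)f(G')\le\{1+o(1)\}P^2.$$

**Proof of Lemma A.5.** Put $\delta=Cn^{-1/4}$ and $\nu=\lfloor\sqrt\delta\,d\rfloor$. Let $\Pi$ be the projection onto the row space of a standard Gaussian $\nu\times d$ matrix $W$. The smallest singular value $\sigma$ of $W$ is independent of $\Pi$, and $\sigma^2\ge d/4$ with probability at least $1/2$. Since $W^TW\succeq\sigma^2\Pi$,
$$E\,\Pi^{\otimes i}\preceq2(4/d)^iE(W^TW)^{\otimes i}.$$

For a unit tensor $\psi$, expand $E\|W^{\otimes i}\psi\|^2$ by Wick's formula. There are at most $(2i)^i$ pairings. Consider a pairing with $z\le i/2$ pairs inside each of the two factors. The column indices contribute at most $d^z$, because one contraction has norm $\sqrt d$. The row indices contribute at most $\nu^{i-z}$. Each term is therefore at most $(\nu d)^{i/2}$, and
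$$\|E\,\Pi^{\otimes i}\|\le2(8i\delta^{1/4})^i.$$

Since $\|\Gamma\|\le1$, the matrix $\Gamma^T\Gamma$ is bounded by $\sqrt\delta\,\mathbf I$ plus a projection of rank $\nu$. Let $O$ be uniform on the orthogonal group, $\tau=n^{-1/40}$ and $j_0=\lceil\log^3n\rceil$. Expanding the tensor power gives, for $1\le j\le j_0$ and large $n$,
$$\|E(O^T\Gamma^T\Gamma O)^{\otimes j}\|\le2(\sqrt\delta+8j\delta^{1/4})^j\le\tau^{2j}.\tag{A.12}$$

Let $F_l\in(\mathbb R^n\otimes\mathbb R^d)^{\otimes l}$ be the Hermite tensors of $f$, normalized so that $\sum_l\|F_l\|^2=P$. Then
$$Ef(G)f(G')=\sum_{l\ge0}\langle F_l,(\mathbf I\otimes\Gamma)^{\otimes l}F_l\rangle.$$
Put $j=\min(l,j_0)$. Replacing all but $j$ copies of $\Gamma$ by the identity can only increase $\|(\mathbf I\otimes\Gamma)^{\otimes l}F_l\|$. The tensor $F_l$ is fixed by $(\mathbf I\otimes O)^{\otimes l}$. Averaging the squared norm over $O$ and using (A.12), we find that the $l$th term is at most $\tau^j\|F_l\|^2$.

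Gaussian hypercontractivity (Nelson (1973)) states that $\sum_l\tau^l\|F_l\|^2\le\|f\|_{1+\tau}^2$. Therefore
$$Ef(G)f(G')\le P^{2/(1+\tau)}+\tau^{j_0}P=\{1+o(1)\}P^2.\qquad∎$$

**Proof of Theorem 2.** Condition on $\mathcal F$, on the events of Lemmas A.3 and A.4, and take $d$ from Lemma A.4. Let $\Omega$ be the conditional covariance of the covariates outside $B$, given those in $B$. Its eigenvalues lie in $[1/M,M]$. For a set $A$ of $d$ indices outside $B$,
$$X_A=X_B\Sigma_{BB}^{-1}\Sigma_{BA}+G_A\Omega_{AA}^{1/2},$$
where $G_A$ is standard Gaussian and independent of $\mathcal F$.

Let $\mathcal E_A$ be the event that the MLE $\hat\theta$ on $B\cup A$ exists and that $\beta=\Omega_{AA}^{1/2}\hat\theta_A$ satisfies $\|\beta\|>n^{k+2}$. The vector $\beta$ is the coefficient of $G_A$ in the regression on $(X_B,G_A)$. Hence the indicator of $\mathcal E_A$ is $f(G_A)$, for a rotation invariant $f$ that does not depend on $A$. By Lemma A.4, its conditional probability $P$ is at least $\exp(-\log^3n)$.

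Choose $d$ disjoint blocks outside $B$, each with $l=\lceil n^{1/4}\rceil$ indices. This is possible because $dl=o(n)$. We consider the sets $A$ that contain one index from each block.

Take two such sets $A,A'$ independently and uniformly, and put $w_j=\sum_{i\in A'}\Omega_{ij}^2$. Then $w_j\le M^2$ and $\sum_jw_j\le M^2d$. By Chernoff's bound,
$$\|\Omega_{AA'}\|_F^2=\sum_{j\in A}w_j\le2M^2d/l,$$
except with probability $e^{-d/(3l)}=o(P^2)$. The cross-covariance of $G_A$ and $G_{A'}$ is $\Omega_{AA}^{-1/2}\Omega_{AA'}\Omega_{A'A'}^{-1/2}$, so Lemma A.5 applies to all the other pairs. By Chebyshev's inequality, the fraction of sets $A$ for which $\mathcal E_A$ occurs is $\{1+o_p(1)\}P$.

We next show that, given $\mathcal E_A$, the vector $\hat\theta$ is a trap with probability $1-o(1)$, uniformly in $A$. The rank condition holds almost surely, and there are three kinds of coordinates to check.

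First take $j\in A$. By rotation invariance, $\beta/\|\beta\|$ is uniform on the sphere given $\mathcal E_A$ and $\|\beta\|$. Thus $|\hat\theta_j|\le n^k$ has conditional probability at most $C\sqrt d\,n^{-2}$.

Second, take $j\in B$. The event $\mathcal E_A$, the vector $\beta$ and the fitted linear predictor depend on $G_A$ only through its projection onto $V_0^\perp$. Its projection onto $V_0$ is independent of these. Given the former projection, $\hat\theta_B$ is therefore normal with covariance
$$\|\beta\|^2(X_B^TX_B)^{-1}\succeq c\,n^{2k+3}\,\mathbf I.$$
Thus $|\hat\theta_j|\le n^k$ has conditional probability at most $Cn^{-3/2}$. The sum of these probabilities over $A\cup B$ is $o(1)$.

Third, take $j\notin A\cup B$. Given $(y,X_{A\cup B})$, the score $\partial_jL(\hat\theta)$ is centered normal with variance at most $M\|r\|^2$. We have $\|r\|^2\le Cn$ by Lemma A.3, and $r=0$ in the linear model. For a large $C_0$, all these scores are at most $C_0n\rho_n$ in absolute value with probability $1-o(1)$.

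By Markov's inequality, the fraction of sets $A$ for which $\mathcal E_A$ occurs without producing a trap is $o_p(P)$. Hence w.h.p. some $B\cup A$ supports a trap. This set differs from $T_n$ in at most $6n^{2/3}$ indices, which proves (i).

Since the sequence $T_n$ was arbitrary, the probability in (i) tends to one uniformly in $T_n$. By Markov's inequality, w.h.p. the conclusion holds for at least half of the $\binom{p-q}{m_n-q}$ choices. With $z=\lceil6n^{2/3}\rceil$, one trap accounts for at most $(ep/z)^z$ choices. Finally, $q=o(n)$ and $p\ge m_n+\varepsilon n$ imply
$$\log\binom{p-q}{m_n-q}-z\log(ep/z)=\{1-o(1)\}\log\binom p{m_n}.$$
This proves (ii). ∎

**Proof of Theorem 3.** We use the small-ball method of Mendelson (2015). Let $\phi$ be a Lipschitz function with $1\{|t|\ge0.2\}\le\phi(t)\le1\{|t|\ge0.1\}$, so that $E\phi(Z)>0.8$. Consider the vectors $v$ with $v^T\Sigma v=1$ and $\|v\|_1\le c_1/\rho_n$. By symmetrization and contraction,
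$$E\sup_v\Big|\frac1n\sum_i\phi(x_i^Tv)-E\phi(Z)\Big|\le Cc_1.$$
For small $c_1$, the bounded differences inequality shows that w.h.p. every such $v$ has $|x_i^Tv|\ge0.1$ for at least $n/2$ rows.

By Lemma A.2, $|x_i^T\hat\theta^o|\le C$ for all but $n/4$ rows. For $|t|\le C$, convexity gives $b(t+s)-b(t)-sb'(t)\ge c\min(|s|,s^2)$. Put $\omega=\min(\|\Delta\|,\|\Delta\|^2)$. It follows that, whenever $\|\Delta\|_1\le c\|\Delta\|/\rho_n$,
$$\mathcal R(\Delta):=\frac1n\{L(\hat\theta^o)+\nabla L(\hat\theta^o)^T\Delta-L(\hat\theta^o+\Delta)\}\ge c\,\omega.\tag{A.13}$$

Suppose that $\theta=\hat\theta^o+\Delta$ satisfies $Q(\theta)\ge Q(\hat\theta^o)$. The $o_p$ terms below are uniform in $\theta$. Conditions **A1**–**A3** give $q\lambda^2=o(1)$, and (A.3) gives $L(\theta)-L(\hat\theta^o)\le Cn$. Hence $\sum_jJ_\lambda(\theta_j)\le C$.

Let $T=\{j\notin S:|\theta_j|>\lambda\}$ and $z=\sum_{j\notin S\cup T}|\theta_j|$. Then $|S\cup T|\le C/\lambda^2$, so
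$$\|\Delta\|_1\le z+C\|\Delta\|/\lambda,\qquad\sum_{j\in T}|\Delta_j|\le C\omega/\lambda.$$
The number of $j\in S$ with $|\theta_j|<a\lambda$ is at most $\min(q,4\|\Delta\|^2/\min_S|\hat\theta_j^o|^2)$. The decrease in $\sum_{j\in S}J_\lambda(\theta_j)$ is therefore at most $o_p(1)\,\omega$. By Lemma A.2,
$$0\le\{Q(\theta)-Q(\hat\theta^o)\}/n\le-\mathcal R(\Delta)-\lambda z/2+o_p(1)\,\omega.$$

Since $\mathcal R\ge0$, this gives $z\le\|\Delta\|/\lambda$ w.h.p. Hence $\|\Delta\|_1\le C\|\Delta\|/\lambda=o(\|\Delta\|/\rho_n)$, and (A.13) applies. The last display then forces $\omega=0$, that is, $\theta=\hat\theta^o$. ∎

## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3**, 224-294.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* **48**, 27-42.

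Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* **14**, 326-334.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Trans. Inform. Theory* **57**, 5467-5484.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42**, 819-849.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* **1317**, 84-106.

Kelner, J. A. and Spielman, D. A. (2006). A randomized polynomial-time simplex algorithm for linear programming. *Proc. 38th ACM Symposium on Theory of Computing*, 51-60.

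Kim, Y., Choi, H. and Oh, H. (2008). Smoothly clipped absolute deviation on high dimensions. *J. Amer. Statist. Assoc.* **103**, 1665-1673.

Kim, Y. and Kwon, S. (2012). Global optimality of nonconvex penalized estimators. *Biometrika* **99**, 315-325.

Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. *Proc. 27th IEEE Conference on Computational Complexity*, 137-147.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *Proc. 43rd ACM Symposium on Theory of Computing*, 31-40.

Koriyama, T. and Bellec, P. C. (2025). Phase transitions for the existence of unregularized M-estimators in single index models. *Proc. 42nd International Conference on Machine Learning*.

Kwon, S. and Kim, Y. (2012). Large sample properties of the SCAD-penalized maximum likelihood estimation on high dimensions. *Statist. Sinica* **22**, 629-653.

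Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* **16**, 559-616.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* **45**, 2455-2482.

Mendelson, S. (2015). Learning without concentration. *J. ACM* **62**, Article 21.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**, 211-227.

Wang, L., Kim, Y. and Li, R. (2013). Calibrating nonconvex penalized regression in ultra-high dimension. *Ann. Statist.* **41**, 2505-2536.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894-942.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27**, 576-593.

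Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**, 2277-2293.

Zhao, Q., Sur, P. and Candès, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. *Bernoulli* **28**, 1835-1861.
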